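# On the Limit of the Nonlinearity of Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from linear layers and layer normalization (LN) can fit any labels, and a Hessian calculation suggests that splitting LN into groups makes them more nonlinear. This paper determines, up to a logarithm, how much this nonlinearity can contribute to the classification margin. Consider two classes with independent subgaussian coordinates of mean zero and variance one. We prove that a network with $N$ normalizations has accuracy at most $\frac12+O(\sqrt{(N+1)\log R}/R)$ under perturbations of radius $R$. The bound is independent of the input dimension, width, weights and wiring. Conversely, for any two distinct coordinate laws, $L$ layers with $g$ groups attain radius $\Omega(\sqrt{gL})$ in dimension $d\ge gL$. In particular, matching one grouped layer can require $\Omega(d/\log d)$ plain LN layers of any width. The main tool is an invariance principle for the distance to a set described by a few adaptive quadratic measurements.

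## 1 Introduction

Layer normalization (Ba et al., 2016) was designed to stabilize training, but it also changes what a network can represent. Ni et al. (2024) studied LN-Nets, which alternate linear layers with LN and contain no activation function. They proved that width 3 and depth $O(m)$ suffice to classify any $m$ samples. They also considered LN-G, which normalizes several groups of neurons separately. At width $W$, groups of size four increase their Hessian indicator of nonlinearity by a factor of at least $W/8$.

Two questions remain. Their classification algorithm first projects the data onto a line, so it does not control the distance from a sample to the decision boundary. How large can this margin be made? They also note that the link between their indicator and representation capacity is an assumption. Does grouping provide something that a much wider LN-Net could not?

We answer both questions by counting the normalizations that a network performs. If the first two moments of the classes agree, $N$ normalizations allow a margin of at most $O(\sqrt{N\log N})$. This holds even when the classes are $\Omega(\sqrt d)$ apart in $\mathbb R^d$. The bound allows arbitrarily many parameters, exact real arithmetic and unbounded Lipschitz constants.

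We then construct networks with margin $\Omega(\sqrt N)$, for every division of the $N$ normalizations into layers and groups. One more group is therefore worth about as much as one more LN layer, and width replaces neither. For classes with i.i.d. coordinates, margin $c\sqrt d$ needs no normalization if the means differ, exactly one if the means agree but the variances differ, and between $d/\log d$ and $d$, up to constants, in every other case.

## 2 Preliminary and Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ and $\|\cdot\|_{op}$ for matrix norms, and $\|\cdot\|_{L^p}$ for norms of random variables. Logarithms are natural. Positive constants $c,C$ may change from line to line.

**Normalization Network.** A *unit* maps a vector $h\in\mathbb R^k$ to $\tilde h/\sqrt{|\tilde h|^2/k+\epsilon}$, where $k$ is arbitrary and $\epsilon\ge0$. Here $\tilde h$ is the centered vector for LN, and $\tilde h=h$ for RMSNorm. A zero denominator gives output $0$. A *normalization network* is an acyclic network of affine maps and units with a scalar output. Residual connections are allowed.

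An LN-Net with $L$ LN layers has $L$ units. With $g$ groups in each layer it has $gL$ units. By Lemma 1 of Ni et al. (2024), for $k\ge2$ the spherical projection $SP(h)=h/|h|$ on $\mathbb R^k$ equals LN on $\mathbb R^{k+1}$ placed between two linear maps.

**Robust Accuracy.** The classes are random vectors $X_0,X_1\in\mathbb R^d$. A function $f$ predicts class 1 on $S_1=\{f>0\}$ and class 0 on $S_0=\{f\le0\}$. For $R>0$, put

$$\mathrm{Acc}_R(f)=\frac12\sum_{y\in\{0,1\}}\mathbb P\big(\mathrm{dist}(X_y,S_{1-y})\ge R\big),$$

with $\mathrm{dist}(x,\emptyset)=\infty$. A constant classifier has $\mathrm{Acc}_R=1/2$.

**Matched Classes.** The classes are *$K$-matched* if each has independent coordinates of mean 0, variance 1 and subgaussian norm at most $K$.

For example, let each coordinate of $X_1$ equal $\sqrt2$ with probability $1/3$ and $-1/\sqrt2$ otherwise, and let $X_0$ have the law of $-X_1$. The two supports are $\sqrt{d/2}$ apart. The first coordinate takes four values and determines the label, so the algorithm of Ni et al. (2024) classifies these data perfectly with two LN layers. We will see that a margin comparable to the separation needs $\Omega(d/\log d)$ layers.

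## 3 The Limit of Nonlinearity in LN

In this section and Appendix A, constants depend only on $K$.

### 3.1 Normalization as a Gate

A unit measures one quadratic quantity and uses it to choose one scalar multiplier. We use only this property.

**Definition 1 (Gate function).** A function $f:\mathbb R^d\to\mathbb R$ has *$N$ gates* if it is computed by

$$\tau_k=q_k(x,s_1,\dots,s_{k-1})\quad(k\le N+1),\qquad s_k=\gamma_k(\tau_1,\dots,\tau_k)\quad(k\le N),\qquad f(x)=\tau_{N+1}.$$

Each $q_k$ is a real polynomial of total degree at most 2 in $x$ and of degree at most 2 in each $s_j$ separately. The real functions $\gamma_k$ are arbitrary.

**Lemma 1.** *A normalization network with $N$ units has $N$ gates.*

*Proof.* Order the units topologically. Unit $k$ outputs $s_k\tilde h_k$, where $s_k$ is a function of $\tau_k=|\tilde h_k|^2$. The vector $\tilde h_k$ is an affine function of $x$ and the earlier outputs. By induction, it is affine in $x$ and in each of $s_1,\dots,s_{k-1}$ separately. Hence $\tau_k$ and the final output have the required degrees. ∎

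A scalar neuron with any activation function also costs one gate, so the results below cover hybrid networks as well.

### 3.2 Upper Bound of the Margin

**Theorem 1.** *Let $X_0,X_1$ be $K$-matched, let $f$ have $N$ gates, and let $S=\{f>0\}$. For every $R\ge2$,*

$$\Big|\mathbb E\min\{\mathrm{dist}(X_0,S),R\}^2-\mathbb E\min\{\mathrm{dist}(X_1,S),R\}^2\Big|\le CR\sqrt{(N+1)\log R}.\tag{1}$$

Thus a decision region that contains most of one class passes close to most of the other.

**Corollary 1.** *For $K$-matched classes, every normalization network with $N$ units satisfies*

$$\mathrm{Acc}_R(f)\le\frac12+\frac{C\sqrt{(N+1)\log R}}{R}\qquad(R\ge2).$$

*In particular, $\mathrm{Acc}_R(f)\ge3/4$ implies $R\le C\sqrt{(N+1)\log(N+2)}$.*

*Proof.* Let $p_y=\mathbb P(\mathrm{dist}(X_y,S_{1-y})\ge R)$. The first expectation in (1) is at least $R^2p_0$, and the second is at most $R^2(1-p_1)$. Divide by $R^2$. ∎

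### 3.3 Proof of Theorem 1

We move a sample continuously from one class to the other and track its distance to $S$. Take $X_0,X_1$ independent, and for $\alpha\in[0,\pi/2]$ put

$$z_\alpha=X_0\cos\alpha+X_1\sin\alpha,\qquad v_\alpha=\frac{dz_\alpha}{d\alpha}=-X_0\sin\alpha+X_1\cos\alpha.$$

Let $n=N+1$ and $\theta=\sqrt{n\log R}/R$. We may assume $\theta\le1/2$, because the left side of (1) is at most $R^2$.

For $\omega=(\lambda,s)\in\mathbb R^n\times\mathbb R^N$, define a symmetric matrix $Q_\omega$ and a vector $b_\omega$ by

$$\sum_{k=1}^n\lambda_k\nabla_xq_k(x,s)=Q_\omega x+b_\omega.$$

Their entries are polynomials of degree at most 2 in each coordinate of $\omega$. Call $w\in\mathbb R^d$ *stationary at $z$* if $w=Q_\omega(z-w)+b_\omega$ for some $\omega$.

**Proposition 1.** *There is a Borel function $\Gamma(z,v)\in[0,\infty]$ such that $|\langle v,w\rangle|\le\Gamma(z,v)$ whenever $w$ is stationary at $z$ and $|w|\le R$. Moreover, $\mathbb E\,\Gamma(z_\alpha,v_\alpha)\le C\theta R^2$ for every $\alpha$.*

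The proof is in Appendix A. It shows that a stationary vector is nearly an affine function of $z$, drawn from a family with few parameters, and that $v$ is nearly orthogonal to all these functions at once.

*Proof of Theorem 1.* We may assume $S\ne\emptyset$. For $a\in S$, let $s(a),\tau(a)$ be the values computed on input $a$, and put

$$V_a=\{x:q_k(x,s(a))=\tau_k(a)\text{ for all }k\le n\}.$$

By induction on $k$, every $x\in V_a$ produces the same values $\tau_k,s_k$ as $a$. Hence $a\in V_a\subseteq S$.

These sets may be singular, so we replace their constraints by a penalty. Choose a dense sequence $a_1,a_2,\dots$ in $S$. For $J\in\mathbb N$ and $\Lambda>0$, define

$$h(z)=\min_{j\le J}\ \min_{x\in\mathbb R^d}\Big(|z-x|^2+\Lambda\sum_{k=1}^n\big[q_k(x,s(a_j))-\tau_k(a_j)\big]^2\Big).$$

The function $\sqrt h$ is an infimum of 1-Lipschitz functions, so it is 1-Lipschitz. Let $(j,x)$ attain the minimum and put $w=z-x$. The gradient in $x$ vanishes, so $w$ is stationary at $z$, with $s=s(a_j)$ and $\lambda_k=\Lambda[q_k(x,s)-\tau_k(a_j)]$. Also $|w|^2\le h(z)$. Using the same $(j,x)$ at another point $z'$ gives

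$$h(z')\le h(z)+2\langle w,z'-z\rangle+|z'-z|^2.\tag{2}$$

The function $\chi(\alpha)=\min\{h(z_\alpha),R^2\}$ is Lipschitz. Consider an interior point at which it is differentiable. If $h(z_\alpha)\ge R^2$, then $\chi$ is maximal there and $\chi'=0$. Otherwise $|w|<R$, and (2), applied on both sides of $\alpha$, gives $\chi'=2\langle w,v_\alpha\rangle$. In both cases $|\chi'|\le2\Gamma(z_\alpha,v_\alpha)$. Integration gives

$$|\mathbb E\chi(0)-\mathbb E\chi(\pi/2)|\le C\theta R^2,$$

uniformly in $J$ and $\Lambda$.

Let $V=\bigcup_{j\le J}V_{a_j}$. We always have $h(z)\le\mathrm{dist}(z,V)^2$. As $\Lambda\to\infty$, the minimizers therefore stay bounded and their limit points lie in $V$. So $h(z)\to\mathrm{dist}(z,V)^2$. As $J\to\infty$, this tends to $\mathrm{dist}(z,S)^2$. Bounded convergence proves (1). ∎

**Summary.** On matched classes, $N$ units give a squared margin of at most $O(N\log N)$. We next show that a squared margin of order $N$ is available.

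## 4 Approach the Limit by Depth and Group

In this section $X_y$ has i.i.d. coordinates with law $P_y$, where $P_0\ne P_1$ are subgaussian. Constants may depend on these two laws, and on the function $\psi$ when one is given. If the laws have equal means and variances, the common variance is positive, and Corollary 1 applies after a shift and rescaling.

### 4.1 Construction

**Theorem 2.** *Let $g,L\ge1$ and $gL\le d$. There is a network with $L$ LN-G layers, each having $g$ groups of size $L+3$, such that*

$$\mathrm{Acc}_{c\sqrt{gL}}(f)\ge1-2e^{-cgL}.$$

*For $g=1$, this is a plain LN-Net.*

**Lemma 2.** *Let $\psi$ be Lipschitz with $\mathbb E_{P_1}\psi=-\mathbb E_{P_0}\psi>0$, and let $\Psi(x)=\sum_{i\le k}\psi(x_i)$, where $k\le d$. With probability at least $1-e^{-ck}$, we have $(2y-1)\Psi\ge ck$ throughout the ball of radius $c\sqrt k$ about $X_y$.*

*Proof.* Let $\delta=\mathbb E_{P_1}\psi$. Hoeffding's inequality for subgaussian sums gives $(2y-1)\Psi(X_y)\ge\delta k/2$ with the stated probability. The Lipschitz constant of $\Psi$ is at most $C\sqrt k$. ∎

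Any Lipschitz function with different expectations under $P_0$ and $P_1$ takes this form after an affine change of its values. The output layer can absorb that change.

*Proof of Theorem 2.* Put

$$\psi_{a,b}(t)=\sqrt{(t-a)^2+b^2},\qquad G_b(a)=\mathbb E_{P_1}\psi_{a,b}-\mathbb E_{P_0}\psi_{a,b}.$$

The distributional second derivative of $G_0$ is $2(P_1-P_0)\ne0$, and $G_b\to G_0$ uniformly as $b\to0$. Fix $b>0$ for which $G_b$ is nonconstant. Choose $a,a'$ with $G_b(a)\ne0$ and $G_b'(a')\ne0$.

*Case $L=1$.* Group $i$ computes $SP(x_i-a',b,0)$. Its first coordinate is the Lipschitz function $\psi_{a',b}'(x_i)$, whose expectations under the two laws differ. Sum over the groups and apply Lemma 2 with $k=g$.

*Case $L\ge2$.* Give each group its own block $u\in\mathbb R^{L-1}$ of input coordinates. For $\eta>0$, define vectors in $\mathbb R^{L+2}$ by

$$h_j=\Big(u_j-a,\ b,\ \eta u,\ \eta\sum_{i<j}r_i\Big)\quad(j<L),\qquad h_L=\Big(\eta\sum_{i<L}r_i,\ 1,\ 0,\dots,0\Big),\qquad r_j=|h_j|.$$

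We claim that layer $j$ can output $h_j/r_j$. This is clear for $j=1$. For $j<L$, the quantities $u/r_j$, $1/r_j$ and $\sum_{i<j}r_i/r_j$ are linear functions of $h_j/r_j$, and the bias supplies $r_j/r_j=1$. Thus $h_{j+1}/r_j$ is an affine function of $h_j/r_j$. Its spherical projection is $h_{j+1}/r_{j+1}$, which proves the claim.

As $\eta\to0$, the first coordinate of $h_L/(\eta r_L)$ tends to $\sum_j\psi_{a,b}(u_j)$, uniformly on compact sets. Sum over the groups and apply Lemma 2 with $k=g(L-1)\ge gL/2$. Take a ball that contains each class with probability at least $1-e^{-ck}$. Then choose $\eta$ so that the approximation error is below $ck$ on the $c\sqrt k$-neighborhood of this ball. ∎

### 4.2 Comparison of LN and LN-G

Let $R^*(g,L)$ be the supremum of radii at which some network with $L$ layers and $g$ groups, of any width, has robust accuracy at least $3/4$. Corollary 1 and Theorem 2 give the following.

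**Corollary 2.** *If $P_0\ne P_1$ have equal means and variances, then for $C\le gL\le d$,*

$$c\,gL\le R^*(g,L)^2\le C\,gL\log(gL).$$

Consider a single layer of large width $W\le4d$. With LN, the squared margin is $O(1)$ by Corollary 1. With groups of size four, it can be $\Omega(W)$. So the linear gain in the Hessian indicator of Ni et al. (2024) has a counterpart in classification. No choice of groups can raise the squared margin beyond $O(W\log W)$.

We can also treat all pairs of laws.

**Theorem 3.** *Let $N^*$ be the least number of units in a normalization network with $\mathrm{Acc}_R\ge3/4$. For $C\le R\le c\sqrt d$:*

1. *If the means of $P_0,P_1$ differ, then $N^*=0$.*
2. *If the means agree and the variances differ, then $N^*=1$.*
3. *Otherwise $cR^2/\log R\le N^*\le CR^2$. The upper bound is achieved both by a plain LN-Net and by a single LN-G layer.*

*Proof.* For part 1, apply Lemma 2 with an affine $\psi$ and $k=d$.

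For part 2, shift the common mean to 0. The last coordinate of $SP(x,1)$ is a decreasing function of $|x|$, so one unit can threshold $|x|$. Since $|X_y|/\sqrt d$ tends in probability to the standard deviation of $P_y$, this gives margin $c\sqrt d$.

With no units, $f$ is affine. Suppose it is nonconstant, with unit normal $e$, and let $0\in S_{1-y}$. Then $\mathrm{dist}(X_y,S_{1-y})\ge R$ requires $|\langle e,X_y\rangle|\ge R$. Chebyshev's inequality gives $\mathrm{Acc}_R\le\frac12+O(R^{-2})<\frac34$.

Part 3 follows from Corollary 1 and from Theorem 2 with $g=1$ or $L=1$. ∎

The lower bound extends to approximation with constant error.

**Corollary 3.** *Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz and not affine. There are $\varepsilon,c,C>0$, depending only on $\psi$, with the following property. If $d\ge C$ and a normalization network $f$ satisfies*

$$\Big|f(x)-\frac1d\sum_{i=1}^d\psi(x_i)\Big|\le\varepsilon\qquad\text{for all }|x|\le C\sqrt d,$$

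*then $f$ has at least $cd/\log d$ units.*

*Proof.* The function $\psi$ is not a polynomial of degree at most 2, so it has a nonzero third divided difference. This is a signed measure on four points that annihilates $1,t,t^2$. Its normalized positive and negative parts are bounded laws with equal means and variances but different expectations of $\psi$.

Apply Lemma 2 with $k=d$. The balls in that lemma lie in $\{|x|\le C\sqrt d\}$. For small $\varepsilon$, an affine function of $f$ therefore has robust accuracy at least $3/4$ at radius $c\sqrt d$. Now use Corollary 1. ∎

For $\psi(t)=t/\sqrt{1+t^2}$, the target is computed exactly by one LN-G layer with $d$ groups. For $\psi=\mathrm{ReLU}$, it is the average of one ordinary activation layer. In either case, a plain LN-Net of any width needs depth $\Omega(d/\log d)$.

### 4.3 The Logarithmic Factor

The logarithm in Theorem 1 cannot be removed.

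**Proposition 2.** *For arbitrarily large $N$, there are $K$-matched classes with an absolute constant $K$, a function with $N$ gates, and a radius $R\ge c\sqrt{N\log N}$ for which the left side of (1) is $(1-o(1))R^2$.*

The proof is in Appendix B.

**Summary.** Up to a logarithm, the best squared margin on matched classes is the number of units, however they are divided between depth and groups.

## 5 Related Work

The closest work is Ni et al. (2024). Ni et al. (2025) proved that a shallow network with one LN unit is not universal at any width, whereas parallel units are. Corollary 3 gives a quantitative obstruction that lasts up to $cd/\log d$ units in any arrangement. Ni et al. (2026) studied normalization placed next to an activation. The last layer of our construction uses their device of making normalization nearly linear with a dominant constant coordinate. Soleymani et al. (2026) related batch normalization to robustness through the growth of Lipschitz constants.

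Fawzi et al. (2018) bounded the robustness of linear and quadratic classifiers in terms of the first and second moments of the classes. Theorem 1 follows that idea and reaches deep networks, under an independence assumption. Nakkiran (2019) and Li et al. (2022) gave tasks on which robustness requires more complex classifiers. Bubeck and Sellke (2021) bounded the Lipschitz constant needed to fit noisy labels in terms of the parameter count, which is unrestricted here.

Several ingredients of our proof are known. Parametrizing the critical points of a few quadratic constraints by their multipliers is standard in real algebraic geometry (Barvinok, 1993; Grigoriev and Pasechnik, 2005). The rotating path is due to Maurey and Pisier (Pisier, 1986). Lemma 4 adapts the dimension argument of Barvinok (2002). Appendix B uses codes with disjoint recovery sets (see Fazeli et al., 2015). To our knowledge, the dimension-free invariance principle and its consequences for normalization are new.

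## 6 Conclusion

One normalization can detect a difference in variance at full margin. Once the first two moments agree, margin $R$ costs $R^2$ normalizations up to a logarithm, and no amount of width reduces this cost. Grouping helps because it places many normalizations in one layer.

**Limitation and Future Work.** Our upper and lower bounds on the margin differ by a factor $\sqrt{\log N}$. Proposition 2 does not close this gap, since it uses discontinuous gates and gives a margin for only one class. The upper bound assumes independent coordinates, so it does not directly describe natural images. We study representation only, and do not show that training finds the networks of Theorem 2.

## Appendix A. Proof of Proposition 1

Recall that $R\ge2$ and $\theta=\sqrt{n\log R}/R\le1/2$. Hence $n\le R^2$ and $1/\theta\le2R$.

A stationary vector solves $(Q_\omega+I)w=Q_\omega z+b_\omega$. This system may be singular, so we shift it into the complex plane. Put $\kappa=1+\mathrm i\theta$ and define

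$$A_\omega=[B_\omega,\ \beta_\omega]=(Q_\omega+\kappa I)^{-1}[Q_\omega,\ b_\omega]\in\mathbb C^{d\times(d+1)}.$$

We omit $\omega$ when it is fixed. Since $Q$ is real symmetric and $B=I-\kappa(Q+\kappa I)^{-1}$, we have $\|B\|_{op}\le1+|\kappa|/\theta\le2/\theta$.

### A.1 Required Lemmas for the Proof

**Lemma 3.** *If $w=Q(z-w)+b$, then $|Bz+\beta|\le|w|$. For every real $v$,*

$$|\langle v,w\rangle|\le2\,|v^\top(Bz+\beta)|+\theta\,|Bv|\,|w|.$$

*Proof.* We have $Bz+\beta=(Q+\kappa I)^{-1}(Q+I)w$. The first claim follows because $|\mu+1|\le|\mu+\kappa|$ for real $\mu$. Next, $\kappa(Q+I)-\mathrm i\theta Q=Q+\kappa I$, so

$$w=\kappa(Bz+\beta)-\mathrm i\theta Bw.$$

Multiply by $v^\top$ and use $B^\top=B$. ∎

The next lemma acts as a union bound over an algebraic family.

**Lemma 4.** *Let $\xi$ be a real random vector with all moments finite, and let $\Omega\subseteq\mathbb R^\nu$. Suppose $F(\omega,\xi)=P(\omega,\xi)/D(\omega)$, where $D$ does not vanish on $\Omega$ and $P$ is a complex polynomial of degree at most $M$ in each coordinate of $\omega$. For every integer $m\ge1$,*

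$$\Big\|\sup_{\omega\in\Omega}|F(\omega,\xi)|\Big\|_{L^{2m}}\le(mM+1)^{\nu/(2m)}\sup_{\omega\in\Omega}\|F(\omega,\xi)\|_{L^{2m}}.$$

*Proof.* Expand $P^m$ in monomials of $\omega$. This shows that the functions $F(\omega,\cdot)^m$ span a space of dimension at most $(mM+1)^\nu$. Restrict them to the support of $\xi$, and take an $L^2$-orthonormal basis $(e_i)$ of their span. On that support, Cauchy–Schwarz gives

$$|F(\omega,\xi)|^{2m}\le\mathbb E|F(\omega,\xi)|^{2m}\cdot\sum_i|e_i(\xi)|^2.$$

Take the supremum over $\omega$ and then the expectation. ∎

As a rational function of $\omega$, the matrix $A_\omega$ has degree that grows with $d$. We now remove this dependence. For $T\ge R$, let $\Omega_T=\{\omega:\|A_\omega\|_F\le T\}$.

**Lemma 5.** *For every integer $M\ge60T^3$, there are a scalar polynomial $D_M(\omega)$ and a matrix polynomial $P_M(\omega)$, of degree at most $4M+4$ in each coordinate, such that on $\Omega_T$,*

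$$D_M\ne0\qquad\text{and}\qquad\|A_\omega-P_M/D_M\|_F\le2^{-M/2}.$$

*Proof.* For $\zeta\in\mathbb C$, put

$$D(\zeta)=\det(\kappa^2I-\zeta Q^2),\qquad P(\zeta)=\mathrm{adj}(\kappa^2I-\zeta Q^2)\,(\kappa I-Q)\,[Q,\ b].$$

Then $D(1)\ne0$ and $P(1)/D(1)=A$. Let $D_M$ and $P_M$ be the sums of the coefficients of $\zeta^0,\dots,\zeta^M$ in $D$ and $P$. They have degree at most $2M+2$ in the entries of $Q$ and $b$, which gives the stated degree in $\omega$.

Fix $\omega\in\Omega_T$, and let $\mu_1,\dots,\mu_d$ be the eigenvalues of $Q$. Define

$$d_j(\zeta)=\frac{\kappa^2-\zeta\mu_j^2}{\kappa^2-\mu_j^2}=1+(1-\zeta)\frac{\mu_j^2}{\kappa^2-\mu_j^2}.$$

For real $\mu$, we have $|\mu+\kappa|/|\mu-\kappa|\le1+2|\kappa|/\theta\le3/\theta\le6T$. Therefore

$$\sum_j\Big|\frac{\mu_j^2}{\kappa^2-\mu_j^2}\Big|\le6T\sum_j\Big|\frac{\mu_j}{\mu_j+\kappa}\Big|^2=6T\|B\|_F^2\le6T^3.$$

On $|\zeta|\le2$, the product of the $d_j(\zeta)$ over any set of indices thus has modulus at most $e^{18T^3}$.

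Now $D(\zeta)/D(1)=\prod_jd_j(\zeta)$. Also $P(\zeta)/D(1)=E(\zeta)A$, where $E(\zeta)$ is diagonal in an orthonormal eigenbasis of $Q$, with entries $\prod_{l\ne j}d_l(\zeta)$. Put $\delta=2^{-M}e^{18T^3}\le1/2$. Cauchy's coefficient estimate on $|\zeta|=2$ gives

$$|D_M/D(1)-1|\le\delta,\qquad\|P_M/D(1)-A\|_F\le T\delta.$$

So $D_M\ne0$, and $\|P_M/D_M-A\|_F\le4T\delta\le2^{-M/2}$, using $M\ge60T^3$ and $T\ge2$. ∎

For any $A=[B,\beta]\in\mathbb C^{d\times(d+1)}$, define three functions of $(z,v)$:

$$F_1(A)=|Bz+\beta|^2-\|A\|_F^2,\qquad F_2(A)=|Bv|^2-\|B\|_F^2,\qquad F_3(A)=\theta^{-1}v^\top(Bz+\beta).$$

Let $\Delta_T(z,v)=\max_i\sup_{\omega\in\Omega_T}|F_i(A_\omega)|$. It is a supremum of continuous functions, so it is Borel.

**Lemma 6.** *For every $\alpha$ and $T\ge R$,*

$$\|\Delta_T(z_\alpha,v_\alpha)\|_{L^4}\le CTR\,\frac{\log T}{\log R}.$$

*Proof.* We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013) in moment form, together with the subgaussian bound for linear forms. If $\xi$ has independent coordinates of mean 0, variance 1 and subgaussian norm at most $K$, then for every matrix $U$, vector $a$ and $p\ge1$,

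$$\|\xi^\top U\xi-\mathrm{tr}\,U+a^\top\xi\|_{L^p}\le C\big(\sqrt p\,(\|U\|_F+|a|)+p\|U\|_{op}\big).\tag{3}$$

Complex coefficients are handled by taking real and imaginary parts. Inequality (3) is preserved under orthogonal transformations of $\xi$. It therefore holds for $\xi=(z_\alpha,v_\alpha)$, which is an orthogonal image of $(X_0,X_1)$.

Fix $F\in\{F_1,F_2,F_3\}$. Each has the form in (3). The only nonzero block of $U$ is a diagonal block $B^*B$ for $F_1$ and $F_2$, and an off-diagonal block $B/\theta$ for $F_3$. The linear terms are $2\,\mathrm{Re}(\beta^*Bz)$, zero and $v^\top\beta/\theta$. If $\|A\|_F,\|A'\|_F\le2T$ and $\|B\|_{op}\le3/\theta$, it follows that

$$\|F(A)\|_{L^p}\le C\Big(\frac{\sqrt p\,T}{\theta}+\frac p{\theta^2}\Big),\qquad\|F(A)-F(A')\|_{L^p}\le CpT\|A-A'\|_F.\tag{4}$$

Let $M_j=2^j\lceil60T^3\rceil$, and let $A^{(j)}=P_{M_j}/D_{M_j}$ be the approximants from Lemma 5. On $\Omega_T$ they satisfy the hypotheses of (4), and pointwise

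$$F(A_\omega)=F(A^{(0)})+\sum_{j\ge1}\big[F(A^{(j)})-F(A^{(j-1)})\big].$$

Since $\omega$ is real, $|D_{M_j}|^2F(A^{(j)})$ is a polynomial in $(\omega,z,v)$. Hence term $j\ge0$ of this series has the form in Lemma 4, with degree at most $32M_j$ and $\nu\le2n$.

Apply that lemma with $m_j=\lceil n\log M_j\rceil$. Since $n\le R^2\le M_j$, we have $2\le m_j\le M_j^2$. The factor lost is at most

$$(32m_jM_j+1)^{n/m_j}\le M_j^{4n/m_j}\le e^4.$$

We have $m_0\le Cn\log T$. By (4), the supremum of term 0 has $L^4$ norm at most

$$C\Big(\frac{T\sqrt{n\log T}}\theta+\frac{n\log T}{\theta^2}\Big)\le CTR\,\frac{\log T}{\log R}.$$

For $j\ge1$, the corresponding norm is at most $Cm_jT\,2^{-M_{j-1}/2}\le CM_j^3\,2^{-M_j/4}$. These bounds sum to at most $C$. ∎

### A.2 Proof of Proposition 1

Define

$$Z=\sum_{k\ge1}\frac{\Delta_{2^kR}}{R^2\,2^{3(k-1)/2}},\qquad\Gamma=4\theta R^2(1+Z)^4.$$

By Lemma 6, for every $\alpha$,

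$$\|Z(z_\alpha,v_\alpha)\|_{L^4}\le C\sum_{k\ge1}(k+1)2^{-k/2}\le C.$$

Hence $\mathbb E\,\Gamma(z_\alpha,v_\alpha)\le C\theta R^2$.

It remains to check the pointwise bound. Let $w$ be stationary at $z$ with parameter $\omega$, and let $|w|\le R$. Put $\rho=\max\{1,\|A_\omega\|_F/R\}$. Choosing $k$ with $2^{k-1}\le\rho<2^k$ gives

$$|F_i(A_\omega)|\le ZR^2\rho^{3/2}\qquad(i=1,2,3).$$

By Lemma 3, $|Bz+\beta|\le R$. The bound on $F_1$ then gives $\rho^2\le1+Z\rho^{3/2}\le(1+Z)\rho^{3/2}$, so $\rho\le(1+Z)^2$. The bounds on $F_2$ and $F_3$ now give

$$|Bv|^2\le2R^2(1+Z)^4,\qquad|v^\top(Bz+\beta)|\le\theta R^2(1+Z)^4.$$

Lemma 3 yields $|\langle v,w\rangle|\le(2+\sqrt2)\,\theta R^2(1+Z)^4\le\Gamma$. ∎

## Appendix B. Proof of Proposition 2

Let $p$ be a large prime, and put $k=\lfloor\log_2p\rfloor$, $d=p^2k$ and $N=2p^2+p$. Let $X_0$ be standard Gaussian and $X_1$ uniform on $\{\pm1\}^d$. Split the coordinates into blocks of size $k$, indexed by the points of the affine plane $\mathbb F_p^2$.

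Let each of $q_1,\dots,q_N$ be $\sum_i2^ix_i$, which is injective on $\{\pm1\}^d$. Let $\hat x$ be the vertex of the cube with the measured value, or the all-ones vertex if there is none. Encode block $j$ of $\hat x$ as an integer $u_j\in\{1,\dots,p\}$. The $N$ gate values are the $p^2$ numbers $u_j$ and their real sums over the $p^2+p$ lines of the plane.

Each line through $j$ expresses $u_j$ as the line sum minus the other entries on that line. The $p+1$ expressions obtained in this way use disjoint sets of gates. Multiplying $e\le p$ of them writes $u_j^e$ as a polynomial of degree at most one in each gate. By Lagrange interpolation, every coordinate of $\hat x$ is such a polynomial too. Therefore

$$f(x)=\langle\hat x,x\rangle-0.9d$$

has $N$ gates.

The set $S=\{f>0\}$ contains $\{\pm1\}^d$, and each of its points satisfies $\sum_i|x_i|>0.9d$. Since $\sqrt{2/\pi}<0.8$, the $\ell_1$ norm of $X_0$ is at most $0.8d$ with probability $1-o(1)$. On that event, $\mathrm{dist}(X_0,S)\ge0.1\sqrt d$. Take $R=0.1\sqrt d\ge c\sqrt{N\log N}$. The two expectations in (1) are then $(1-o(1))R^2$ and $0$. ∎
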